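# The option to forget: limits of policy improvement with external memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent in a partially observable environment can be given an external memory and left to learn what to write in it. Toro Icarte et al. (2020) proved that this can fail. With binary memory and a uniform initial policy, policy improvement with exact q-values may converge to a suboptimal policy although the memory is sufficiently expressive. In this paper, we show that the failure extends to every memory that the agent can leave blank. For each small $\delta>0$ we give one four-state environment, with returns in $[0,1]$ and optimal value $1$, on which the expected return stays below $\delta$ forever. This holds whatever the size or design of the memory, from every initial policy that gives both environment actions probability at least $\delta$, for all step sizes up to $1-\delta$, and under any tie-breaking. We then give a condition on the memory that guarantees optimality in finite-horizon problems. For deterministic memories on timed recall tasks, we determine exactly when such a guarantee holds.

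## 1 Introduction

Reinforcement Learning (RL) under partial observability calls for memory. One way to supply it is to attach a storage device to the environment, show its contents to the agent, and treat writing as part of the action. An ordinary RL algorithm then learns how to act and what to store.

Toro Icarte et al. (2020) developed a general framework for this approach. Their main theorem concerns the algorithm of Jaakkola et al. (1995) with exact q-values. It says that this algorithm can miss the optimum even when the memory is expressive enough to track the belief state. Their proof uses binary memories, which can be overwritten freely. They suggest that structured buffers help to avoid such traps, and the one failure they report for a buffer under this algorithm disappears when the buffer is enlarged. They also ask which conditions on a memory would guarantee global convergence.

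This paper shows that neither structure nor size is enough, as long as writing is optional. Theorem 5.1 compares with their result as follows.

| | Toro Icarte et al. (2020, App. C) | Theorem 5.1 |
|---|---|---|
| Memory | binary, any size | any optional memory, any size |
| Initial policy | uniform | any $\delta$-soft policy |
| Step sizes | constant | any sequence in $(0,1-\delta]$ |
| Ties | one fixed rule | arbitrary |
| Loss as a fraction of the return range | $1/24$ | more than $1-\delta$ |

The environment is chosen before the memory, so the theorem covers memories designed with full knowledge of the task. We also address their question. Theorem 5.3 gives a sufficient condition for all finite-horizon problems. Theorem 5.4 gives a necessary and sufficient condition for deterministic memories on timed recall tasks.

## 2 Preliminaries

We consider finite, episodic, undiscounted *Partially Observable Markov Decision Processes (POMDPs)* with states $S$, observations $O$ and actions $A$. The expected length of an episode is assumed to be bounded over all policies.

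Following Toro Icarte et al. (2020), an *external memory* is a tuple $\langle M,W,\Gamma,\eta\rangle$. Here $M$ and $W$ are finite sets of memory states and write actions, and $\eta$ is the distribution of the first memory state. The agent sees a *view* $x=\langle o,m\rangle$ and selects $\bar a=\langle a,w\rangle$. After reward $r$ and observation $o'$, the next memory state is drawn from $\Gamma(\cdot\mid m,w,o,a,r,o')$. The memory is *deterministic* if $\eta$ and all these distributions are point masses.

Their four families are all deterministic:

- B$k$ holds $k$ bits, initially $0^k$, and the write action specifies the new bits.
- K$k$ is an initially empty buffer of the last $k$ observations.
- O$k$ is the same buffer, but the agent chooses whether to push ($\top$) or skip ($\bot$).
- OA$k$ is like O$k$, but stores observation–action pairs.

A memory is *sufficiently expressive* if some write rule $w=f(m,o,a)$ has the following property. Two observation–action histories with the same last observation and different belief states never produce the same memory state.

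A *memoryless policy* $\pi(\bar a\mid x)$ has expected return $J(\pi)$. Let $N_\pi(s,x)$ be the expected number of steps per episode with state $s$ and view $x$. Let $q_\pi(s,x,\bar a)$ be the expected remaining return after taking $\bar a$ there. The q-values available to the agent are

$$q_\pi(x,\bar a)=\frac{\sum_s N_\pi(s,x)\,q_\pi(s,x,\bar a)}{\sum_s N_\pi(s,x)}. \tag{1}$$

We ignore views that cannot occur. An action is *greedy* at $x$ if it maximizes (1).

A *run* of the Jaakkola et al. (1995) algorithm with exact q-values starts from a policy $\pi_0$ of full support and sets

$$\pi_{n+1}=(1-\varepsilon_n)\pi_n+\varepsilon_n\pi_n^g,\qquad 0<\varepsilon_n<1 .$$

Here $\pi_n^g(\cdot\mid x)$ is any distribution over the actions that are greedy for $\pi_n$. Every $\pi_n$ has full support, so (1) is always defined. We write $q_n$ for $q_{\pi_n}$ and set $\lambda_n=\prod_{j<n}(1-\varepsilon_j)$. For $n\le n'$,

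$$\pi_{n'}(\bar a\mid x)\ \ge\ \frac{\lambda_{n'}}{\lambda_n}\,\pi_n(\bar a\mid x), \tag{2}$$

with equality if $\bar a$ is not greedy at $x$ in any of the iterations $n,\dots,n'-1$.

## 3 Related Work

Memory controlled through actions was considered by Littman (1993) and Peshkin et al. (1999). Experiments have repeatedly shown that learning it is sensitive to architecture and initialization (Aberdeen & Baxter, 2002; Geiger et al., 2021; Baumgartner et al., 2026). Recent policy iteration methods for this setting guarantee monotone improvement or local optimality (van Zuijlen & Antunes, 2025; Sinha et al., 2026). The geometry behind the local optima is studied by Müller & Montúfar (2022) and Anderson & Montúfar (2026).

The closest result to ours is the theorem of Toro Icarte et al. (2020) described above. We borrow their plan of proving by induction that a bad action stays greedy. In Appendix C we also borrow their use of heavily penalized actions to hide an optimal sequence. Young & Sutton (2020) give an example in which policy iteration fails from every initialization because of approximate policy evaluation. We know of no earlier environment that is proved to defeat all optional memories at once.

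Our constructions also draw on decision theory with imperfect recall. The two indistinguishable states in our main example follow the absent-minded driver of Piccione & Rubinstein (1997). Equilibria of such problems correspond to first-order stationary points (Tewolde et al., 2023) and can be arbitrarily poor (Berker et al., 2024). In those results the information structure is given. Our agent can remove its absent-mindedness, may begin by doing so almost perfectly, and learns to bring it back.

Finally, conditions under which local optimality implies global optimality are known for influence diagrams (Lauritzen & Nilsson, 2001) and for game trees (Kline, 2002; Lambert et al., 2019). Our positive result shares their backward-induction idea. Our condition is imposed only along one optimal policy, and we analyze simultaneous updates at all views.

## 4 Agents with Optional Memory

This section introduces the environment used in our main theorem and the memories to which the theorem applies.

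**Example 4.1 (the waiting task).** The agent starts at an entrance $s_0$. There are also a lobby $s_1$, a short queue $s_2$ and a long queue $s_3$. The entrance and the lobby look the same. The actions are `wait` and `leave`, and rewards are paid only when the episode ends.

| State | Observation | `wait` | `leave` |
|---|---|---|---|
| $s_0$ | $o_1$ | to $s_2$ with probability $\alpha$, otherwise to $s_1$ | to $s_3$ |
| $s_1$ | $o_1$ | to $s_2$ with probability $\alpha$, otherwise to $s_1$ | end, reward $(1+\theta)c$ |
| $s_2$ | $o_2$ | end with reward $2c$ with probability $\alpha$, otherwise stay | end, reward $c$ |
| $s_3$ | $o_3$ | end with reward $1$ with probability $\xi$, otherwise stay | end, reward $0$ |

For $\delta\in(0,1/2]$, the task $\mathcal P_\delta$ uses

$$c=\delta/4,\qquad \theta=\delta^2/100,\qquad \alpha=\delta\theta/20,$$

and a constant $\xi>0$ that depends only on $\delta$ and is given in Appendix A.

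Leaving the entrance and then waiting earns $1$, which is optimal. One bit that records whether a step has been taken makes the task fully observable. The difficulty comes from letting the agent decide whether to set that bit.

**Definition 4.1 (optional memories).** An external memory is *optional* if it starts in a fixed state $m_0$ and has a write action $w_0$ with $\Gamma(m_0\mid m_0,w_0,o,a,r,o')=1$ for all $o,a,r,o'$.

We call $m_0$ the *blank* state. The rest of the memory is unrestricted: it may be stochastic, it may read rewards, and its writes may be irreversible. B$k$, O$k$ and OA$k$ are optional, while K$k$ is not.

**Definition 4.2 (soft policies).** A policy is *$\delta$-soft* if it has full support and $\sum_w\pi(\langle a,w\rangle\mid x)\ge\delta$ for every view $x$ and every $a\in A$.

On the waiting task, the uniform policy is $\delta$-soft. Apart from full support, softness does not restrict the writes. For instance, a soft policy may push to its buffer with probability arbitrarily close to one.

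## 5 Improving Policies in Memory-Augmented Environments

We first show that every optional memory fails on the waiting task. We then identify memories for which convergence is guaranteed. The proofs are in the appendices.

### 5.1 How Optional Memories Fail

**Theorem 5.1.** *Let $\delta\in(0,1/2]$. The POMDP $\mathcal P_\delta$ has four nonterminal states, three observations, two actions and returns in $[0,1]$. It satisfies the following.*

1. *With any memory, some memoryless policy has expected return $1$. The memories B$k$, O$k$ and OA$k$ are sufficiently expressive for every $k\ge1$.*
2. *With any optional memory, every run that starts from a $\delta$-soft policy and has step sizes at most $1-\delta$ satisfies $J(\pi_n)<\delta$ for all $n$.*
3. *With K$k$ memory, for any $k\ge1$, every run with $\sum_n\varepsilon_n=\infty$ satisfies $J(\pi_n)\to1$.*

O$k$ is K$k$ with a skip action added. Parts 2 and 3 show that this one action can cost almost the entire return.

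The mechanism has three stages.

- At first the agent often abandons the short queue, so leaving the lobby is better than waiting. Views with a written memory occur only in the lobby, and they learn to leave. The blank view does not, because it also covers the entrance, where leaving is still bad.
- Later, every view learns to wait. By (2), all probabilities of leaving then shrink by the same factor, so written views remain at least 19 times as likely to leave as the blank view. The agent therefore learns to spend much of its time in the lobby with a blank memory.
- By the time the long queue is worth joining, nearly all occurrences of the blank view are in the lobby. They outweigh the single occurrence at the entrance, and waiting stays greedy.

Random initialization does not help large binary memories either.

**Corollary 5.2.** *Use B$k$ on $\mathcal P_\delta$, and draw each distribution $\pi_0(\cdot\mid x)$ uniformly from the simplex over $A\times W$. With probability at least $1-(8\delta)^{2^k}$, every run from $\pi_0$ with step sizes at most $1-\delta$ satisfies $J(\pi_n)<\delta$ for all $n$.*

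### 5.2 How to Guarantee Convergence

Sufficient expressiveness concerns what a view means under one chosen write rule. A learning agent also tries other writes, which may reach the same view from a different situation. The next definition excludes this.

A *history* is a possible sequence $h=x_0,\bar a_0,\dots,x_t$ of views and actions in an unfinished episode. Let $b_h$ be the conditional distribution of the current state given $h$. It does not depend on the policy. Let $J^*$ be the best expected return over policies that depend on such histories. This is at least the optimal value of the original POMDP.

**Definition 5.1 (reliable memories).** A view $x$ is *unforgeable* if $b_h$ is the same for all histories ending in $x$. A memory is *reliable* for a POMDP if some history-dependent policy attaining $J^*$ visits only unforgeable views.

**Theorem 5.3.** *Suppose that every episode has at most $H$ steps and that the memory is reliable. Then every run with $\sup_n\varepsilon_n<1$ and $\sum_n\varepsilon_n=\infty$ satisfies*

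$$\frac{\sum_{n<N}\varepsilon_nJ(\pi_n)}{\sum_{n<N}\varepsilon_n}\longrightarrow J^*\qquad(N\to\infty).$$

*If also $\sum_n\varepsilon_n^2<\infty$, then $J(\pi_n)\to J^*$.*

For example, suppose that observations reveal the step number. Then OA$k$ is reliable for $k\ge H-1$. An optimal policy can always push, and a view at step $t$ with $t-1$ stored pairs determines the whole history.

On the following class of tasks we obtain a converse.

**Definition 5.2 (timed recall tasks).** A *timed recall task* lasts $H$ steps. Its state is the list of actions taken so far, and its observation is the step number. Its only reward is $R(a_1,\dots,a_H)$, paid at the end. A memory *certifies* a sequence in $A^{H-1}$ if that sequence, with suitable writes, can lead to a memory state at step $H$ that no other sequence can reach with any writes.

All earlier rewards are zero, so certification does not depend on $R$.

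**Theorem 5.4.** *Fix $|A|\ge3$, $H\ge2$, a deterministic memory and an initial policy $\pi_0$ of full support. Consider runs from $\pi_0$ with $\sum_n\varepsilon_n=\infty$ and $\sum_n\varepsilon_n^2<\infty$.*

1. *If the memory certifies every sequence in $A^{H-1}$, then every such run on every timed recall task satisfies $J(\pi_n)\to\max R$.*
2. *Otherwise, there is a timed recall task on which every such run satisfies $J(\pi_n)\to\max R-1$.*

*The same holds for constant step sizes, with convergence in part 1 understood as convergence of the averages in Theorem 5.3.*

### 5.3 Summary: From Expressiveness to Reliability

Theorem 5.4 separates the memory families on timed recall tasks. OA$k$ certifies every sequence once $k\ge H-1$. B$k$ certifies none for any $k$, since any sequence can be followed by any write. This gives a precise form to the suggestion of Toro Icarte et al. (2020) that structured memories avoid local optima.

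Theorem 5.1 marks the limit of that suggestion. When the first observation can recur, an agent can forge the initial view simply by not writing. No design of the other write actions protects it on the waiting task.

## 6 Concluding Remarks

We showed that a single four-state environment makes exact policy improvement lose almost the entire return with every optional memory. We also proved a finite-horizon convergence guarantee, and characterized the deterministic memories that have such a guarantee on timed recall tasks.

Several questions remain. Our long queue has expected length exponential in a polynomial of $1/\delta$, and we do not know whether this is needed. The preference for a blank memory is of order $\lambda_n$, so our proof does not extend to noisy q-values or to other update rules. An exact characterization for stochastic memories and general POMDPs is also open.

## A Analysis of the Waiting Task

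In this section we prove Theorem 5.1 and Corollary 5.2. Define

$$C=\frac{50}{\delta^2},\qquad \ell_1=\frac1{20},\qquad \ell_2=\frac{\delta}{50},\qquad \ell_3=\frac{\alpha^2}{4C^2},$$

$$\ell_4=\delta\ell_3\,(2C)^{-1/(\alpha\delta)},\qquad \xi=\frac{c\,\delta\,\ell_4}{4}.$$

For Lemmas A.1–A.5, fix an optional memory and a run as in part 2 of the theorem. Let $n_i$ be the first $n$ with $\lambda_n\le\ell_i$, or $\infty$ if there is none. Then $1\le n_1\le n_2\le n_3\le n_4$. Since $1-\varepsilon_n\ge\delta$,

$$\lambda_{n_i}>\delta\ell_i\quad\text{whenever } n_i<\infty. \tag{3}$$

The state determines the observation, so we index quantities by reachable pairs $(s,m)$. Under $\pi_n$, let $v_n(s,m)$ be the value of such a pair and $y_n(s,m)$ the probability of choosing `leave`. Let $Q_n(m,w)$ be the value of taking $\langle\texttt{wait},w\rangle$ at $(s_1,m)$.

Write $x_0=\langle o_1,m_0\rangle$, and let $N_n$ be the expected number of visits to $(s_1,m_0)$. We use two facts throughout.

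- The state $s_0$ occurs exactly once per episode, with memory $m_0$. Hence every view other than $x_0$ determines the state.
- Waiting has the same effect at $(s_0,m_0)$ and at $(s_1,m_0)$, on both the state and the memory. Hence $q_n(x_0,\langle\texttt{wait},w\rangle)=Q_n(m_0,w)$.

We begin with the two queues.

**Lemma A.1.** *In both queues, every greedy action waits at every iteration. Moreover, for all reachable pairs:*

1. $v_n(s_3,m)\le\xi/(\delta\lambda_n)$;
2. $v_n(s_2,m)<(1+\theta)c$ *if* $n<n_1$;
3. $v_n(s_2,m)>(1+\theta)c$ *if* $n\ge n_2$.

*Proof.* In either queue, leaving gives the lower of the two possible returns, and waiting gives the higher one with positive probability. So every greedy action waits. By (2), the probability of leaving a queue is $y_n=\lambda_ny_0\in[\delta\lambda_n,\lambda_n]$.

Start in a queue with any reachable memory state. Let $\beta=\alpha$ for the short queue and $\beta=\xi$ for the long one. Let $T$ be the expected number of remaining steps and $\sigma$ the probability of the higher return. Summing over steps gives

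$$(1-\lambda_n)\beta T\le\sigma\le\beta T,\qquad \delta\lambda_nT\le1-\sigma\le\lambda_nT .$$

Therefore

$$\frac{(1-\lambda_n)\beta}{\lambda_n}\le\frac{\sigma}{1-\sigma}\le\frac{\beta}{\delta\lambda_n}.$$

The value of the long queue is $\sigma$, which proves item 1.

The value of the short queue is $(1+\sigma)c$. If $n<n_1$, then $\sigma<20\alpha/\delta=\theta$. If $n\ge n_2$, then $\lambda_n\le\delta/50\le1/100$, and

$$\frac{\sigma}{1-\sigma}\ge0.99\cdot\frac{50\alpha}{\delta}>2\theta>\frac{\theta}{1-\theta}.$$

Hence $\sigma>\theta$. ∎

**Lemma A.2.** *For all $w$ and all reachable $(s_1,m)$, we have $Q_n(m,w)\ge c$. Also, $Q_n(m,w)<(1+\theta)c$ if $n<n_1$, and $Q_n(m,w)>(1+\theta)c$ if $n\ge n_2$. Consequently, at a view $\langle o_1,m\rangle$ with $m\ne m_0$, every greedy action leaves if $n<n_1$ and waits if $n\ge n_2$.*

*Proof.* After waiting, the agent eventually either leaves from the lobby or enters the short queue. The latter has probability at least $\alpha$. So $Q_n(m,w)$ is a convex combination of $(1+\theta)c$ and values $v_n(s_2,m')\ge c$, with positive total weight on the latter. Lemma A.1 gives the inequalities. The last claim follows because these views occur only in $s_1$, where leaving earns $(1+\theta)c$. ∎

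We now turn to the blank view. By (1) and Lemma A.1, for all $w,w'$,

$$\begin{aligned}&(1+N_n)\big[q_n(x_0,\langle\texttt{wait},w\rangle)-q_n(x_0,\langle\texttt{leave},w'\rangle)\big]\\&\qquad\ge\ c-\min\Big\{1,\frac{\xi}{\delta\lambda_n}\Big\}+N_n\big[Q_n(m_0,w)-(1+\theta)c\big].\end{aligned}\tag{4}$$

**Lemma A.3.** *If $n<n_4$, then every greedy action at $x_0$ waits.*

*Proof.* We have $\xi/(\delta\lambda_n)<\xi/(\delta\ell_4)=c/4$. It remains to bound the last term of (4).

*Case $n<n_2$.* Each visit to $(s_1,m_0)$ ends the episode with probability at least $\delta\lambda_n>1/C$, by (2). Hence $N_n<C$. Since $Q_n\ge c$, the last term is at least $-C\theta c=-c/2$.

*Case $n\ge n_2$.* The last term is nonnegative by Lemma A.2.

In both cases the right side of (4) is positive. ∎

The next lemma is the main step. We do not need the write action $w_0$ to be greedy. Its availability forces the greedy writes to achieve a small loss, and a small loss is possible only if the memory is often blank.

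**Lemma A.4.** *Let $n\ge n_4$. Suppose that every greedy action at $x_0$ waits at all iterations before $n$. Then*

$$N_n\ge\frac1{2\alpha}-1\qquad\text{and}\qquad Q_n(m_0,w)\ge\Big(\frac32+\theta\Big)c\quad\text{for all }w .$$

*Proof.* Let $Z$ be the set of reachable pairs with state $s_1$ or $s_2$. It contains $z_0=(s_1,m_0)$, because the memory is optional. Throughout, $n_2\le j\le n$.

*Step 1: probabilities of leaving.* By Lemmas A.1 and A.2 and the hypothesis, leaving is not greedy anywhere during iterations $n_2,\dots,n-1$. So (2) gives $y_j(z)=\lambda_j\hat y(z)$ on $Z$, where $\hat y$ does not depend on $j$. We claim that

$$\hat y\le C,\qquad \hat y(z_0)\le1,\qquad \hat y(s_2,m)\le1,\qquad \hat y(s_1,m)\ge19\ \text{ for } m\ne m_0. \tag{5}$$

The first bound holds because $\lambda_{n_2}>1/C$ by (3). The next two hold because leaving has never been greedy at those views. For the last, Lemma A.2 gives $y_{n_1}(s_1,m)\ge1-\lambda_{n_1}$. Then (2) gives $\hat y(s_1,m)\ge(1-\lambda_{n_1})/\lambda_{n_1}\ge19$.

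*Step 2: rescaled losses.* Define functions on $Z$ by

$$u_j(z)=\frac{2c-v_j(z)}{c\lambda_j},\qquad \kappa(s_1,m)=(1-\theta)\hat y(s_1,m),\qquad \kappa(s_2,m)=\hat y(s_2,m).$$

Let $P_j$ be the substochastic transition matrix of $\pi_j$ on $Z$. Compared with the return $2c$, leaving loses $(1-\theta)c$ in $s_1$ and $c$ in $s_2$. The Bellman equation therefore reads

$$u_j=\kappa+P_ju_j. \tag{6}$$

At each step in $s_1$ or $s_2$, the agent exits that state permanently with probability at least $\alpha$. So the rows of $(I-P_j)^{-1}=\sum_{i\ge0}P_j^i$ sum to at most $2/\alpha$, and to at most $1/\alpha$ for pairs with state $s_2$. With (5), this gives

$$0\le u_j\le\frac{2C}{\alpha},\qquad u_j(s_2,m)\le\frac1\alpha. \tag{7}$$

Let $P^w$ be the substochastic transition matrix of $\langle\texttt{wait},w\rangle$ on $Z$. The value of this action at $z$ is

$$2c-c\lambda_j(P^wu_j)(z). \tag{8}$$

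By (7) and $\lambda_n\le\ell_3$, we obtain

$$Q_n(m_0,w)\ge2c-\frac{c\alpha}{2C}\ge\Big(\frac32+\theta\Big)c .$$

This is the second claim of the lemma.

*Step 3: one update.* Let $n_3\le j<n$, and put

$$G_j(z)=\min_w(P^wu_j)(z),\qquad d_j=G_j-P_ju_j .$$

At the view of any $z\in Z$, every greedy action waits and, by (8), attains this minimum. This includes $z_0$, since $q_j(x_0,\langle\texttt{wait},w\rangle)=Q_j(m_0,w)$. Hence $(P_{j+1}-P_j)u_j=\varepsilon_jd_j$. Subtracting consecutive instances of (6) gives

$$u_{j+1}-u_j=\varepsilon_j\sum_{i\ge0}P_{j+1}^i\,d_j. \tag{9}$$

Since $P_ju_j\ge(1-y_j)G_j$ pointwise, (5) and (7) yield

$$d_j\le y_jG_j\le\frac{2C^2\lambda_j}{\alpha}\le\frac\alpha2 .$$

The terms with $i\ge1$ in (9) therefore sum to at most $(2/\alpha)(\alpha/2)=1$. Thus

$$u_{j+1}-u_j\le\varepsilon_j(d_j+1). \tag{10}$$

Now consider the write action $w_0$ at $z_0$. It returns to $z_0$ with probability $1-\alpha$ and otherwise enters the short queue. By (7),

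$$G_j(z_0)\le(1-\alpha)u_j(z_0)+1 .$$

By (5) and (6), $(P_ju_j)(z_0)\ge u_j(z_0)-1$. So $d_j(z_0)\le2-\alpha u_j(z_0)$, and (10) gives

$$u_{j+1}(z_0)-\frac3\alpha\ \le\ (1-\alpha\varepsilon_j)\Big(u_j(z_0)-\frac3\alpha\Big). \tag{11}$$

*Step 4: many updates.* For $0<\varepsilon\le1-\delta$ we have $-\ln(1-\varepsilon)\le\varepsilon/\delta$. Hence $1-\alpha\varepsilon\le e^{-\alpha\varepsilon}\le(1-\varepsilon)^{\alpha\delta}$. Iterating (11) from $n_3$, and using (3) and (7),

$$u_n(z_0)-\frac3\alpha\le\frac{2C}{\alpha}\Big(\frac{\lambda_n}{\lambda_{n_3}}\Big)^{\alpha\delta}\le\frac{2C}{\alpha}\Big(\frac{\ell_4}{\delta\ell_3}\Big)^{\alpha\delta}=\frac1\alpha .$$

*Step 5: counting visits.* Follow $\pi_n$ from $z_0$. Let $T_0$ be the expected number of visits to $z_0$, including the first. Let $T_1$ be the expected number of visits to pairs $(s_1,m)$ with $m\ne m_0$. By (5), (6) and Step 4,

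$$16\,T_1\le19(1-\theta)T_1\le u_n(z_0)\le\frac4\alpha .$$

So $T_1\le1/(4\alpha)$. The probability of exiting the lobby at any step is at most $\alpha+C\lambda_n\le4\alpha/3$, so $T_0+T_1\ge3/(4\alpha)$. Therefore $T_0\ge1/(2\alpha)$.

The pairs $(s_0,m_0)$ and $z_0$ share a view. Waiting has the same effect at both, and leaving from either prevents further visits to the lobby. Hence $N_n=T_0-1$. ∎

**Lemma A.5.** *At every iteration, every greedy action at $x_0$ waits.*

*Proof.* We use induction on $n$. Lemma A.3 covers $n<n_4$. For $n\ge n_4$, the induction hypothesis allows us to apply Lemma A.4. The right side of (4) is then at least

$$c-1+\Big(\frac1{2\alpha}-1\Big)\frac c2\ \ge\ \frac{c}{4\alpha}-1=\frac{125}{\delta^2}-1>0 .\qquad∎$$

For K$k$ we need the standard convergence of conservative policy iteration in the fully observable case (cf. Kakade & Langford, 2002). We include the argument for our setting.

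**Lemma A.6.** *If every view determines the state, then every run with $\sum_n\varepsilon_n=\infty$ satisfies $J(\pi_n)\to J^*$.*

*Proof.* The views form a Markov decision process. Let $v_n$ and $P_n$ be the value function and transition matrix of $\pi_n$, and let $e_n(x)=\max_{\bar a}q_n(x,\bar a)-v_n(x)\ge0$. The Bellman equations give

$$v_{n+1}-v_n=\varepsilon_n(I-P_{n+1})^{-1}e_n\ge\varepsilon_ne_n .$$

So the bounded sequence $v_n$ converges, and $\sum_n\varepsilon_ne_n<\infty$. Since $e_n$ is a continuous function of $v_n$, it also converges, and its limit must be $0$. Telescoping $v_n$ along an optimal policy bounds $J^*-J(\pi_n)$ by $\max_xe_n(x)$ times that policy's expected episode length. ∎

We can now assemble the main result.

*Proof of Theorem 5.1.* The policy that leaves on $o_1$ and waits on $o_3$ earns $1$. All belief states are point masses, and only $s_0$ and $s_1$ share an observation. Always writing $1^k$, or always pushing, makes the memory blank at $s_0$ and nonblank afterwards. This proves part 1.

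K$k$ always pushes, so its views determine the state. Part 3 follows from Lemma A.6.

For part 2, Lemma A.5 and (2) show that the agent leaves the entrance with probability at most $\lambda_n$. If it waits there, it earns at most $2c$. By Lemma A.1,

$$J(\pi_n)\le2c+\lambda_n\frac{\xi}{\delta\lambda_n}=2c+\frac{c\,\ell_4}{4}<\delta .\qquad∎$$

*Proof of Corollary 5.2.* Let $D=2^k$. The initial policy has full support almost surely. At each view, the initial probability of each environment action has the $\mathrm{Beta}(D,D)$ distribution. This is the distribution of the median of $2D-1$ independent uniform variables on $[0,1]$. So it is below $\delta$ with probability at most

$$\binom{2D-1}{D}\delta^D\le4^{D-1}\delta^D .$$

There are $3D$ views and two environment actions. Hence $\pi_0$ fails to be $\delta$-soft with probability at most $\tfrac32D(4\delta)^D\le(8\delta)^D$. Now apply Theorem 5.1. ∎

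## B Convergence with Reliable Memories

In this section we prove Theorem 5.3. A greedy action at an unforgeable view may lead to forgeable views, where its value can later fall. So the monotonicity used in Lemma A.6 is unavailable. We instead limit how fast an action's loss can shrink, which also limits how much it can grow in total.

Scale the rewards so that any two remaining returns differ by at most $1$. Let $\zeta=1-\sup_n\varepsilon_n>0$ and $\tau_N=\sum_{n<N}\varepsilon_n$. Call a nonnegative sequence $f_n$ *negligible* if $\tau_N^{-1}\sum_{n<N}\varepsilon_nf_n\to0$.

Let $v^*(h)$ and $q^*(h,\bar a)$ be the optimal remaining values after history $h$. They depend on $h$ only through $b_h$ and the last view.

Suppose that $x$ is unforgeable. Then $v^*(h)$ takes a common value $v^*(x)$ on all histories ending in $x$. The state distribution in (1) is a mixture of their beliefs, and so equals each of them. Thus $q_n(x,\bar a)$ is the true value of taking $\bar a$ and then following $\pi_n$, after any history ending in $x$. Define the losses

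$$\Delta_n(x,\bar a)=v^*(x)-q_n(x,\bar a)\in[0,1],\qquad \Delta_n(x)=\sum_{\bar a}\pi_n(\bar a\mid x)\,\Delta_n(x,\bar a).$$

**Lemma B.1.** *If $x$ is unforgeable, then $\Delta_{n+1}(x,\bar a)\ge(1-\varepsilon_n)^H\Delta_n(x,\bar a)$.*

*Proof.* Fix a history $h$ ending in $x$. Telescoping $v^*$ over the rest of the episode gives

$$\Delta_n(x,\bar a)=v^*(h)-q^*(h,\bar a)+\sum_{h',\bar a'}\Pr\nolimits_{\pi_n}(h',\bar a'\mid h,\bar a)\,\big[v^*(h')-q^*(h',\bar a')\big],$$

where $h'$ ranges over proper extensions of $h$. The differences $v^*-q^*$ are nonnegative and do not depend on $n$. Each probability is a nonnegative constant times a product of at most $H$ entries of $\pi_n$. Now apply (2). ∎

**Lemma B.2.** *Let $x$ be unforgeable. If $\Delta_n(x,\bar a^*)$ is negligible for some action $\bar a^*$, then $\Delta_n(x)$ is negligible.*

*Proof.* Fix $\beta\in(0,1)$, and let $\phi_n(\bar a)=\Delta_n(x,\bar a)^\beta\in[0,1]$. By Lemma B.1,

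$$\phi_n(\bar a)-\phi_{n+1}(\bar a)\le1-(1-\varepsilon_n)^{\beta H}\le\frac{\beta H\varepsilon_n}{\zeta}.$$

The total increase of a sequence in $[0,1]$ exceeds its total decrease by at most $1$. Hence

$$\sum_{n<N}\big(\phi_{n+1}(\bar a)-\phi_n(\bar a)\big)^+\le1+\frac{\beta H\tau_N}{\zeta}. \tag{12}$$

Put $\Phi_n=\sum_{\bar a}\pi_n(\bar a\mid x)\phi_n(\bar a)$, so that $\Delta_n(x)\le\Phi_n\le1$. Greedy actions minimize $\phi_n$. Therefore

$$\Phi_{n+1}\le(1-\varepsilon_n)\Phi_n+\varepsilon_n\phi_n(\bar a^*)+\sum_{\bar a}\big(\phi_{n+1}(\bar a)-\phi_n(\bar a)\big)^+ .$$

Summing over $n<N$ and using (12),

$$\sum_{n<N}\varepsilon_n\Phi_n\le1+\sum_{n<N}\varepsilon_n\phi_n(\bar a^*)+|A||W|\Big(1+\frac{\beta H\tau_N}{\zeta}\Big).$$

The sequence $\phi_n(\bar a^*)$ is negligible by Jensen's inequality. Since $\tau_N\to\infty$,

$$\limsup_{N\to\infty}\frac1{\tau_N}\sum_{n<N}\varepsilon_n\Delta_n(x)\le\frac{|A||W|\,\beta H}{\zeta}.$$

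Letting $\beta\to0$ completes the proof. ∎

*Proof of Theorem 5.3.* Let $\sigma$ be an optimal policy that visits only unforgeable views. We claim that $\Delta_n(x)$ is negligible whenever $x$ ends a history $h$ of positive probability under $\sigma$. The proof is by backward induction on the length of $h$.

Choose $\bar a^*$ with $\sigma(\bar a^*\mid h)>0$. Since $\sigma$ is optimal, $q^*(h,\bar a^*)=v^*(h)$. Every possible extension $h,\bar a^*,x'$ has positive probability under $\sigma$, so $x'$ is unforgeable. Subtracting the one-step equations for $q^*$ and $q_n$ gives

$$\Delta_n(x,\bar a^*)=\sum_{x'}\Pr(x'\mid h,\bar a^*)\,\Delta_n(x').$$

The sum is empty if the episode must end. Otherwise it is negligible by the induction hypothesis. Lemma B.2 then proves the claim for $h$.

The gap $J^*-J(\pi_n)$ is the expectation of $\Delta_n(x)$ over the initial view. So it is negligible, which is the first assertion.

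For the second, note that $J$ is a polynomial in the entries of the policy. By the policy gradient theorem (Sutton et al., 2000), its derivative at $\pi_n$ in the direction $\pi_n^g-\pi_n$ is

$$\sum_{s,x}N_{\pi_n}(s,x)\sum_{\bar a}(\pi_n^g-\pi_n)(\bar a\mid x)\,q_{\pi_n}(s,x,\bar a).$$

This is nonnegative by (1) and the definition of $\pi_n^g$. Taylor's theorem gives $J(\pi_{n+1})\ge J(\pi_n)-C'\varepsilon_n^2$ for a constant $C'$.

If $\sum_n\varepsilon_n^2<\infty$, then $J(\pi_n)+C'\sum_{j<n}\varepsilon_j^2$ is bounded and nondecreasing. So $J(\pi_n)$ converges, and by the first assertion its limit is $J^*$. ∎

## C Analysis of Timed Recall Tasks

In this section we prove Theorem 5.4. The negative half holds for stochastic memories too.

**Lemma C.1.** *Let $|A|\ge3$ and $H\ge2$. Suppose that a memory fails to certify some sequence in $A^{H-1}$, and let $\pi_0$ have full support. Then there is a timed recall task with $\max R=H$ on which every run from $\pi_0$ with $\sum_n\varepsilon_n=\infty$ satisfies $J(\pi_n)\to H-1$.*

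*Proof.* Extend the uncertified sequence arbitrarily to a *target* $a^*\in A^H$. A state is *on target* if its list of actions is a prefix of $a^*$.

Let $\rho$ be the largest conditional probability, under $\pi_0$, of being on target given a view at step $H$. Every such view that can be reached on target can also be reached off target. Since $\pi_0$ has full support, $\rho<1$. Set

$$p=\min_{x,a}\sum_w\pi_0(\langle a,w\rangle\mid x)>0,\qquad L=\frac{H+1}{1-\rho},\qquad L'=\frac{H+2^HL}{p}.$$

For each step $t$, choose a *safe* action $\hat a_t\ne a_t^*$. Let $R(a^*)=H$. For a sequence $a\ne a^*$ that first differs from $a^*$ at step $d$, let

$$R(a)=H-d-L'\,\mathbb I[a_d\ne\hat a_d]-L\sum_{t>d}2^{H-t}\,\mathbb I[a_t\ne\hat a_t].$$

Then $\max R=H$ and $R(\hat a)=H-1$.

We show by induction on $n$ that every greedy action is safe. Assume this for all iterations before $n$, and write $\lambda=\lambda_n$. By (2), $\pi_n\ge\lambda\pi_0$, with equality on all unsafe actions.

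*Off-target states at any step $t$.* We have $2^{H-t}-\sum_{j>t}2^{H-j}=1$. So any completion that starts with the safe action earns at least $L$ more than any completion that does not.

*The on-target state at a step $t<H$.* Each later action is unsafe with probability at most $\lambda$. So the safe action, with any write, has value at least

$$H-t-\lambda2^HL .$$

Suppose instead that the agent takes $a_t^*$, with any write. At step $t+1$ it takes $a^*_{t+1}$ with probability at most $\lambda$. Since $|A|\ge3$, it takes an action outside $\{a^*_{t+1},\hat a_{t+1}\}$ with probability at least $\lambda p$. Its value is therefore at most

$$H-t-1+\lambda H-\lambda pL'=H-t-1-\lambda2^HL .$$

Any remaining action at step $t$ has value at most $H-t-L'$, which is no larger than this bound.

So before step $H$, the safe action is strictly best in every state, whatever the writes. It is therefore strictly best in every view.

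*Views at step $H$.* An on-target history consists of $H-1$ unsafe actions. Its probability under $\pi_n$ is exactly $\lambda^{H-1}$ times its probability under $\pi_0$. For every other history, this ratio is at least $\lambda^{H-1}$. The conditional probability of being on target therefore remains at most $\rho$.

Compared with any other action, the safe action loses at most $H$ on target and gains $L$ off target. Its advantage is at least $(1-\rho)L-\rho H\ge1$.

This completes the induction. Since $\lambda_n\to0$, the agent executes $\hat a$ with probability tending to one, and $J(\pi_n)\to H-1$. ∎

*Proof of Theorem 5.4.* Part 2 is Lemma C.1.

For part 1, let $a^*$ maximize $R$. Choose writes that certify its first $H-1$ actions, and follow these actions and writes. The memory is deterministic, so this policy visits a single sequence of views, and it earns $J^*=\max R$.

Its last view can be reached only on target, so that view is unforgeable. Suppose that an earlier view could be reached by a different list of actions. Appending the remaining actions and writes would then reach the last view off target, a contradiction.

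Hence the memory is reliable. Step sizes in $(0,1)$ that are square-summable or constant satisfy $\sup_n\varepsilon_n<1$, so Theorem 5.3 applies. ∎
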